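\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{\it Remark}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{A sharp regularity threshold for the Donsker delta functional approach to insider trading in a Brownian market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the existence of a \emph{Donsker delta functional} restricts what an insider in a Brownian market can know. Suppose that the inside information $Y\in\R^d$ has $s$ Malliavin derivatives in $L^2$, and that its Donsker delta functional is continuous with values in the Watanabe space $\D^{-r,p}$, where $r>0$ and $1<p<\infty$. For $s\geq1$ we prove that these hypotheses guarantee the semimartingale property and a finite logarithmic value, up to some positive stopping time, if and only if
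$$r\leq (s+d-1)(1-1/p).$$
The positive part rests on a converse to the Bouleau--Hirsch criterion. Above the threshold we construct signals which, with probability as close to one as we wish, disclose the entire Brownian path after an arbitrarily short observation. For $0<s<1$ this can happen with probability one, unless no signal satisfies the hypotheses. As applications we show that the $L^2$ assumption of Draouil and \O ksendal cannot be weakened to any negative Sobolev order, and that Gaussian signals and their Donsker delta functionals can be approximated by those of insiders who know the entire path.
\end{abstract}

\section{Introduction}
This paper is about the scope of the \emph{Donsker delta functional} method for optimal insider control, introduced by Draouil and \O ksendal \cite{DO1}. The method represents the inside information $Y$ by a family of Hida distributions $\delta_Y(y)\in(\mathcal S)^*$, and replaces the insider's problem by adapted problems weighted with $\E[\delta_Y(y)|\F_t]$. The general theory in \cite{DO1} is formulated for any square integrable $Y$ which has such a functional. The portfolio formulas are obtained under the further assumption \cite[(6.1)]{DO1}, which in the absence of jumps reads
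\begin{equation}\label{L2}
\int_0^T\big\|\E[D_t\delta_Y(y)|\F_t]\big\|_{L^2(\PP)}^2\,dt<\infty .
\end{equation}
Since the method works with distributions, one may hope that distributional regularity of $\delta_Y$ could replace \eqref{L2}. We determine exactly when Sobolev regularity of $Y$ and $\delta_Y$ makes the insider's portfolio problem well posed, at least for a short random time.\\

Our setting is the following. Let $B$ be the coordinate process on the Wiener space $(\Omega,\PP)$, $\Omega=C_0[0,1]$, with augmented filtration $\{\F_t\}$. There are no jumps. A \emph{signal} is an $\F_1$-measurable random vector $Y\in\R^d$. The insider has the filtration
\begin{equation}\label{H}
\mathbb H=\{\mathcal H_t\}_{0\le t\le1},\qquad \mathcal H_t=\bigcap_{u>t}\big(\F_{u\wedge1}\vee\sigma(Y)\big),
\end{equation}
and trades in a Black--Scholes market with logarithmic utility. We assume that the components of $Y$ lie in the Sobolev space $\D^{s,2}$ and that $\delta_Y$ is continuous with values in $\D^{-r,p}\subset(\mathcal S)^*$. Our main result is Theorem \ref{main}. For $d=1$ and $p=2$ it says the following.
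\begin{itemize}
\item If $2r\le\min(s,1)$, there are no such signals.
\item If $1<2r\le s$, then for every such signal there is a positive stopping time up to which $B$ is an $\mathbb H$-semimartingale and the insider has an optimal portfolio with finite value.
\item If $2r>s$, there are such signals for which the insider knows the whole path of $B$ from the start. This can be arranged with probability one if $s<1$. If $s\geq1$ it can be arranged with probability at least $1-\varepsilon$, but not with probability one.
\end{itemize}

The known sufficient conditions for the semimartingale property concern the conditional laws of $Y$ (\cite{J}, \cite{IPW}), assume non-degeneracy of $DY$ (\cite{GP}), or assume that $\E[\delta_Y(y)|\F_t]$ is square integrable (\cite{DO2}). It is asserted in \cite[Section 2.1]{DO3} that the existence of $\delta_Y$ alone is enough. Our examples show that this can fail on every interval $[0,T]$, even if $Y$ has bounded Malliavin derivatives of all orders. They do not contradict the results which \cite{DO1}, \cite{DO2} and \cite{DO3} obtain under square integrability.

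On the side of Malliavin calculus, Watanabe \cite{Wa} proved that a smooth non-degenerate $Y$ has $\delta_Y(y)\in\D^{-r,p}$ for $r>d(1-1/p)$. See \cite{Z} for recent progress under low differentiability, and \cite[Theorem 3.2]{BG} for the optimality of this exponent when $Y$ is Gaussian and $p=2$. We go in the opposite direction, and deduce invertibility of the Malliavin matrix from the order of $\delta_Y$. The closest converse that we know of is for finite sums of Wiener chaoses, where absolute continuity of the law already suffices \cite{NNP}. Other ideas that we borrow are credited where they are used.\\

The paper is arranged as follows:
\begin{itemize}
\item Section 2 relates the order of $\delta_Y$ to the behaviour of $Y$ under a small resampling of the path.
\item Section 3 formulates the viability problem and states its solution.
\item Section 4 proves the positive half of the solution, and Section 5 constructs the examples.
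\item Section 6 applies the construction to the hypotheses of \cite{DO1} and to Gaussian signals.
\item The Appendix (Section 7) lists the standard results that we use, and proves a norm estimate.
\end{itemize}

\section{The Donsker delta functional}
Put $H=L^2[0,1]$ and $B(h)=\int_0^1h\,dB$. Let $J_n$ be the projection on the $n$th Wiener chaos and $\N=\sum_n nJ_n$ the number operator. For $s\in\R$ and $1<p<\infty$, the space $\D^{s,p}$ is the completion of the polynomial functionals in the norm $\|F\|_{s,p}=\|(1+\N)^{s/2}F\|_p$. From now on $s>0$, $r>0$, $1<p<\infty$, and
\begin{equation}\label{kappa}
\kappa=\frac{r}{1-1/p}.
\end{equation}

\begin{definition}
Let $\mathcal X$ be $(\mathcal S)^*$ or $\D^{-r,p}$. A Donsker delta functional of $Y$ in $\mathcal X$ is a continuous map $\delta_Y:\R^d\to\mathcal X$ such that
\begin{equation}\label{don}
\int_{\R^d}g(y)\delta_Y(y)dy=g(Y)
\end{equation}
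for all bounded Borel functions $g$ with compact support.
\end{definition}
For $\mathcal X=(\mathcal S)^*$ and $d=1$ this is \cite[Definition 2.1]{DO1}, more general $g$ being reached by truncation. Taking expectations in \eqref{don} shows that $Y$ has a density.

Let $\omega'$ be a second, independent path, with coordinate process $B'$ and expectation $\E'$, and put $\bar\PP=\PP\otimes\PP$. For a functional $F$ on $\Omega$ and $0\le\theta\le\pi/2$ we write
\begin{equation}\label{mehler}
F_\theta(\omega,\omega')=F(\omega\cos\theta+\omega'\sin\theta),\qquad Q_\theta F=\E'[F_\theta]=(\cos\theta)^{\N}F .
\end{equation}
The last equality is Mehler's formula. Note that $F_\theta$ has the same law as $F$.

\subsection{A consequence of existence}
\begin{lemma}\label{small}
Suppose $Y$ has a Donsker delta functional in $\D^{-r,p}$. Let $S_\theta(\omega)\subset\R^d$ be sets, measurable in $(\omega,y)$, of Lebesgue measure at most $C\theta^\kappa$. Then $\bar\PP(Y_\theta\in S_\theta(\omega))\to0$ as $\theta\downarrow0$.
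\end{lemma}
\dproof
By \eqref{analytic}, the map $y\mapsto Q_\theta\delta_Y(y)$ is continuous into $L^p(\PP)$. Let $q_\theta(\omega,y)$ be a jointly measurable version. Applying $Q_\theta$ to \eqref{don}, we see that $q_\theta(\omega,\cdot)$ is the conditional density of $Y_\theta$ given $\omega$. For any ball $K$, H\"older's inequality and \eqref{kappa} give
$$\bar\PP(Y_\theta\in S_\theta\cap K)=\E\Big[\int_{S_\theta\cap K}q_\theta\,dy\Big]\le C^{1-1/p}\Big(\int_K\big(\theta^r\|Q_\theta\delta_Y(y)\|_p\big)^pdy\Big)^{1/p}.$$
By \eqref{analytic} the integrand is bounded on $K$, uniformly in $\theta$, and tends to $0$. Finally, $\bar\PP(Y_\theta\notin K)=\PP(Y\notin K)$ is as small as we wish.
\fproof

\subsection{A criterion for existence}
For $a>0$ we consider the following condition on $Y$:
\begin{itemize}
\item[$(D_a)$] For each $\theta\in(0,\pi/2]$, the conditional law of $Y_\theta$ given $\omega$ has a.s.\ a continuous density $q_\theta(\omega,\cdot)\le C\theta^{-a}$, where $C$ is a constant.
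\end{itemize}
For example, if $\beta_1,\dots,\beta_d\in H$ are orthonormal, then $(B(\beta_1),\dots,B(\beta_d))$ satisfies $(D_d)$.

\begin{lemma}\label{exist}
Suppose $Y$ satisfies $(D_a)$ with $a<\kappa$.
\begin{enumerate}
\item $Y$ has a Donsker delta functional in $\D^{-r,p}$. With $\nu_r$ as in \eqref{sub}, it is given by
\begin{equation}\label{formula}
(1+\N)^{-r/2}\delta_Y(y)=\int_0^{\pi/2}q_\theta(\cdot,y)\,\nu_r(d\theta).
\end{equation}
\item Suppose that $Y_1,Y_2,\dots$ satisfy $(D_a)$ with a common constant, and that for each $\theta$ their conditional densities converge to $q_\theta$ uniformly in $(\omega,y)$. Then $\sup_y\|\delta_{Y_n}(y)-\delta_Y(y)\|_{-r,p}\to0$.
\end{enumerate}
\end{lemma}
\dproof
The function $y\mapsto\E[q_\theta(\cdot,y)]$ is a continuous density of $Y$. Hence it does not depend on $\theta$, and it is at most $C$. It follows that
$$\|q_\theta(\cdot,y)\|_p\le\|q_\theta(\cdot,y)\|_1^{1/p}\|q_\theta(\cdot,y)\|_\infty^{1-1/p}\le C\theta^{-a(1-1/p)}.$$
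This bound is $\nu_r$-integrable because $a(1-1/p)<r$. By dominated convergence, the right side of \eqref{formula} is a continuous $L^p$-valued function of $y$. Its integral against $g$ is $\int Q_\theta g(Y)\,\nu_r(d\theta)=(1+\N)^{-r/2}g(Y)$. This proves part 1. Part 2 follows from \eqref{formula} and the same domination.
\fproof

\section{The insider viability problem}
The market consists of a risk free asset with price $1$ and a risky asset with
$$dS(t)=S(t)[b_0dt+\sigma_0dB(t)],$$
where $b_0$ and $\sigma_0>0$ are constants. A portfolio $\pi$ is the fraction of wealth held in the risky asset. It is \emph{simple} if it is a finite sum $\sum_i\pi_i\mathbf 1_{(t_i,t_{i+1}]}$ with $\pi_i$ bounded and $\mathcal H_{t_i}$-measurable. For simple $\pi$ the forward integral $\int\pi\,dB$ is a Riemann sum, so it is defined for every signal. The logarithmic value up to an $\mathbb H$-stopping time $\tau\le1$ is
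\begin{equation}\label{V}
V(\tau)=\sup_{\pi\text{ simple}}\E\Big[\int_0^\tau\big(b_0\pi-\tfrac12\sigma_0^2\pi^2\big)dt+\sigma_0\int_0^\tau\pi\,dB\Big].
\end{equation}

\begin{definition}
\begin{enumerate}
\item $Y$ is locally viable if $V(\tau)<\infty$ for some $\mathbb H$-stopping time $\tau$ with $0<\tau\le1$ a.s.
\item $Y$ reveals the path on the event $G$ if for every $t>0$ there is an $\F_t\vee\sigma(Y)$-measurable random element of $\Omega$ which equals $B$ a.s.\ on $G$.
\item $\mathcal Y(s,r,p)$ is the set of $Y\in(\D^{s,2})^d$ which have a Donsker delta functional in $\D^{-r,p}$.
\end{enumerate}
\end{definition}
Thus $Y$ reveals the path a.s.\ precisely when $\F_t\vee\sigma(Y)=\F_1$ for all $t>0$.

\begin{problem}
For which $(s,r,p)$ is every signal in $\mathcal Y(s,r,p)$ locally viable?
\end{problem}

Revealing the path is an extreme way of failing to be viable:

\begin{proposition}\label{bad}
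Suppose that $Y$ reveals the path on $G$, and let $\tau\le1$ be an $\mathbb H$-stopping time with $\PP(G\cap\{\tau>0\})>0$. Then $B(\cdot\wedge\tau)$ is not an $\mathbb H$-semimartingale. Moreover $V(\tau)=\infty$, even if we require $0\le\pi\le1$ in \eqref{V}.
\end{proposition}
\dproof
Choose $t>0$ with $\PP(G\cap\{\tau>2t\})>0$, and an $\mathcal H_t$-measurable path $\hat B$ equal to $B$ on $G$. Divide $[t,2t]$ into $2^n$ equal parts and put $\pi_i=\operatorname{sign}(\hat B(t_{i+1})-\hat B(t_i))$. On $G\cap\{\tau>2t\}$ we get $\int_0^\tau\pi\,dB=\sum_i|B(t_{i+1})-B(t_i)|$, which tends to $\infty$ a.s. By Section \ref{semi}, $B(\cdot\wedge\tau)$ is not a semimartingale, and hence $\E[\int_0^\tau\pi\,dB]$ is unbounded over simple $|\pi|\le1$. Now replace $\pi$ by $(1+\pi)/2$ and note that the $dt$-integral in \eqref{V} stays bounded.
\fproof

We can now state the main result.

\begin{theorem}\label{main}
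Let $d\ge1$, $s>0$, $r>0$, $1<p<\infty$ and $\kappa=r/(1-1/p)$.
\begin{enumerate}
\item[(i)] $\mathcal Y(s,r,p)$ is non-empty if and only if $\kappa>d\min(s,1)$.
\item[(ii)] Let $s\ge1$ and $\kappa\le s+d-1$. Then every $Y\in\mathcal Y(s,r,p)$ has an a.s.\ invertible Malliavin matrix. Moreover $\mathcal H_0=\sigma(Y)$ up to null sets, and there is an $\mathbb H$-stopping time $\tau>0$ such that $B(\cdot\wedge\tau)$ is an $\mathbb H$-semimartingale and $V(\tau)<\infty$.
\item[(iii)] Let $s\ge1$ and $\kappa>s+d-1$. Then for each $\varepsilon\in(0,1)$ some $Y\in\mathcal Y(s,r,p)$ reveals the path on an event of probability at least $1-\varepsilon$. If $d=1$, no $Y\in\mathcal Y(s,r,p)$ reveals the path a.s.
\item[(iv)] Let $s<1$ and $\kappa>ds$. Then some $Y\in\mathcal Y(s,r,p)$ reveals the path a.s.
\end{enumerate}
\end{theorem}

\begin{remark}
One cannot expect a horizon in (ii) which works for the whole class. For $d=1$, the signal $B(t_0)$ lies in every non-empty class with $s\ge1$, and it has $V(t_0)=\infty$ however small $t_0>0$ is \cite{PK}.
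\end{remark}

\section{A sufficient condition for local viability}
Let $\gamma_Y=(\langle DY^i,DY^j\rangle_H)_{i,j\le d}$ be the Malliavin matrix. We show that where $\gamma_Y$ is singular, $Y_\theta$ stays within $o(\theta^s)$ of a hypersurface determined by $\omega$. If $\kappa\le s+d-1$, this is incompatible with Lemma \ref{small}.

\subsection{A Taylor expansion in the rotation angle}
As in Pisier's proof of the Meyer inequalities \cite{Pi}, we use the rotations
$$U_\theta F(\omega,\omega')=F(\omega\cos\theta+\omega'\sin\theta,\,-\omega\sin\theta+\omega'\cos\theta).$$
They form a strongly continuous unitary group on $L^2(\bar\PP)$. Let $\Lambda$ be its generator. If $F$ depends only on $\omega$, then $U_\theta F=F_\theta$, and
\begin{equation}\label{gen}
\Lambda F=\int_0^1D_tF(\omega)\,dB'(t),\qquad F\in\D^{1,2}.
\end{equation}
Indeed, \eqref{gen} is clear for polynomials, and $\Lambda$ is closed.

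\begin{lemma}\label{taylor}
Let $F\in\D^{s,2}$ and $m=\lfloor s\rfloor$. Then $F$ is in the domain of $\Lambda^m$, and
$$\Big\|F_\theta-\sum_{j=0}^m\frac{\theta^j}{j!}\Lambda^jF\Big\|_2=o(\theta^s)\quad\text{as }\theta\downarrow0.$$
In particular, $\|F_\theta-F\|_2=O(\theta^{\min(s,1)})$.
\end{lemma}
\dproof
We have $\langle U_\theta F,F\rangle=\sum_n\|J_nF\|_2^2\cos^n\theta$, and $\cos^n\theta$ is the characteristic function of a sum $R_n$ of $n$ independent random signs. So the spectral measure of $F$ is $\mu_F=\sum_n\|J_nF\|_2^2\,\mathrm{law}(R_n)$. Khintchine's inequality $\E|R_n|^{2s}\le C_sn^s$ gives $\int|x|^{2s}\mu_F(dx)<\infty$. The square of the norm in the statement equals
$$\int_\R\Big|e^{i\theta x}-\sum_{j=0}^m\frac{(i\theta x)^j}{j!}\Big|^2\mu_F(dx).$$
The integrand is at most $C\min(|\theta x|^{2m},|\theta x|^{2m+2})\le C|\theta x|^{2s}$, and it is $o(\theta^{2s})$ for each $x$. We conclude by dominated convergence.
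\fproof

We extend $\Lambda$ by putting $\Lambda F=\lim_{\theta\to0}(U_\theta F-F)/\theta$ whenever the limit exists in probability. The extension obeys the chain rule for smooth functions of finitely many variables. It is also \emph{local}: if $F=0$ on an event $A$, then $\Lambda F=0$ a.s.\ on $A$. This is because $U_\theta F=0$ on $\{U_\theta\mathbf 1_A=1\}$, and $U_\theta\mathbf 1_A\to\mathbf 1_A$ in probability.

\subsection{Invertibility of the Malliavin matrix}
The next lemma is a constant rank theorem on a set which is only measurable.

\begin{lemma}\label{rank}
Let $s\ge1$, $Y\in(\D^{s,2})^d$ and $\PP(\det\gamma_Y=0)>0$. After renumbering the components, there are an integer $0\le l<d$, an event $A\subset\Omega$ with $\PP(A)>0$, and a polynomial $\Pi_\omega$ on $\R^l$ with $\F_1$-measurable coefficients, such that with $\bar Y=(Y^1,\dots,Y^l)$
\begin{equation}\label{flat}
\theta^{-s}\big(Y^d_\theta-\Pi_\omega(\bar Y_\theta-\bar Y)\big)\to0\quad\text{in probability on }A\times\Omega .
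\end{equation}
\end{lemma}
\dproof
Put $m=\lfloor s\rfloor$. Fix an orthonormal basis $(h_a)$ of $H$ and write $\partial_aF=\langle DF,h_a\rangle_H$. After renumbering the components and the basis, we find $l<d$, $\eta>0$ and an event $A$ of positive probability with the following property. On $A$, the vectors $DY^1,\dots,DY^d$ span a space $\mathcal V$ of dimension $l$, and the matrix $M=(M_{ai})=(\partial_aY^i)_{a,i\le l}$ has $|\det M|\ge\eta$. (If $l=0$, then $DY=0$ on $A$, and all sums over $i$ below are empty.) On $A$, the vectors $DY^1,\dots,DY^l$ form a basis of $\mathcal V$.

Let $\mathcal C_k$ be the set of smooth functions of finitely many elements of $\D^{k,2}$. By Section \ref{mall}, $D$ is defined and local on $\mathcal C_1$, each $\partial_a$ maps $\mathcal C_k$ into $\mathcal C_{k-1}$, and $\partial_a\partial_b=\partial_b\partial_a$ on $\mathcal C_2$. By the chain rule, \eqref{gen} holds on $\mathcal C_1$. Let $M^{-}$ be a smooth matrix function of $M$ which equals $M^{-1}$ when $|\det M|\ge\eta$. For words $I$ in the letters $1,\dots,l$ with length $|I|\le m$, define $c_I\in\mathcal C_{m-|I|}$ recursively by
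$$c_\emptyset=Y^d,\qquad c_{Ii}=\sum_{a\le l}M^{-}_{ia}\,\partial_ac_I .$$

\emph{Step 1.} We claim that
\begin{equation}\label{span}
Dc_I=\sum_{i\le l}c_{Ii}\,DY^i\quad\text{on }A,\qquad |I|<m .
\end{equation}
On $A$ the two sides have the same first $l$ coordinates, so \eqref{span} is equivalent to $Dc_I\in\mathcal V$. This is true for $I=\emptyset$. Suppose it holds for some $I$ with $|I|\le m-2$. Take the $b$th coordinate of \eqref{span} and apply $\partial_a$, using locality. Subtracting the same identity with $a$ and $b$ exchanged gives
\begin{equation}\label{anti}
\sum_{i\le l}\partial_bc_{Ii}\,\partial_aY^i=\sum_{i\le l}\partial_ac_{Ii}\,\partial_bY^i\quad\text{on }A,\text{ for all }a,b.
\end{equation}
For $a\le l$ this says that $\sum_iM_{ai}Dc_{Ii}=\sum_i(\partial_ac_{Ii})DY^i\in\mathcal V$. Since $M$ is invertible, each $Dc_{Ii}$ lies in $\mathcal V$. This proves \eqref{span} by induction.

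\emph{Step 2.} Insert \eqref{span} for the words $Ii$ into \eqref{anti}, with $a,b\le l$. We get
$$\sum_{i,j\le l}(c_{Iij}-c_{Iji})M_{ai}M_{bj}=0,$$
so $c_{Iij}=c_{Iji}$ on $A$. By locality, this equality persists when further letters are appended. Hence on $A$ the coefficient $c_I$ does not depend on the order of the letters. Writing $x^I=x_{i_1}\cdots x_{i_k}$ for $I=i_1\dots i_k$, we put
$$\Pi_\omega(x)=\sum_{|I|\le m}\frac{c_I(\omega)}{|I|!}\,x^I .$$
On $A$, the partial derivatives of this polynomial satisfy $\Pi_\omega^{(I)}(0)=c_I$.

\emph{Step 3.} By \eqref{span} and \eqref{gen},
\begin{equation}\label{rec}
\Lambda c_I=\sum_{i\le l}c_{Ii}\,\Lambda Y^i\quad\text{on }A\times\Omega,\qquad|I|<m.
\end{equation}
Start from $I=\emptyset$ and apply $\Lambda$ repeatedly, using locality, the product rule and \eqref{rec}. For each $j\le m$ this expresses $\Lambda^jY^d$ on $A\times\Omega$ as a polynomial in the $c_I$ with $|I|\le j$ and the $\Lambda^kY^i$ with $1\le k\le j$, $i\le l$.

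Now put $x(\theta)=\sum_{k=1}^m\theta^k\Lambda^k\bar Y/k!$. The functions $\Pi^{(I)}_\omega(x(\theta))$ satisfy the same recursion as \eqref{rec}, with $d/d\theta$ in place of $\Lambda$ and $x_i$ in place of $Y^i$. So the $j$th derivative of $\Pi_\omega(x(\theta))$ at $\theta=0$ is given by the same polynomial. Therefore, a.s.\ on $A\times\Omega$,
$$\Pi_\omega(x(\theta))=\sum_{j=0}^m\frac{\theta^j}{j!}\Lambda^jY^d+O(\theta^{m+1}).$$
By Lemma \ref{taylor}, the sum on the right is $Y^d_\theta+o(\theta^s)$, and $x(\theta)=\bar Y_\theta-\bar Y+o(\theta^s)$, both in probability. Since $m+1>s$ and $\Pi_\omega$ is locally Lipschitz, \eqref{flat} follows.
\fproof

\begin{theorem}{[A converse to the Bouleau--Hirsch criterion]}\label{conv}\\
Let $Y\in\mathcal Y(s,r,p)$. Then $\kappa>d\min(s,1)$. If $s\ge1$ and $\kappa\le s+d-1$, then $\det\gamma_Y>0$ a.s.
\end{theorem}
\dproof
By Lemma \ref{taylor} there is a constant $R$ such that, for all small $\theta$, the ball with centre $Y(\omega)$ and radius $R\theta^{\min(s,1)}$ contains $Y_\theta$ with probability at least $1/2$. Hence Lemma \ref{small} excludes $\kappa\le d\min(s,1)$.

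Next let $s\ge1$ and suppose that $\PP(\det\gamma_Y=0)>0$. In the notation of Lemma \ref{rank}, let $S_\theta(\omega)$ be empty for $\omega\notin A$. For $\omega\in A$ put
$$S_\theta(\omega)=\big\{y:\ |y-Y|\le R\theta,\ |y_d-\Pi_\omega(\bar y-\bar Y)|\le\theta^s\big\},\qquad \bar y=(y_1,\dots,y_l).$$
Since $l<d$, this set has measure at most $2(2R)^{d-1}\theta^{s+d-1}$. By Lemmas \ref{taylor} and \ref{rank},
$$\liminf_{\theta\downarrow0}\bar\PP(Y_\theta\in S_\theta)\ge\PP(A)-C/R^2,$$
which is positive for large $R$. By Lemma \ref{small} we must have $\kappa>s+d-1$.
\fproof

\subsection{The optimal portfolio up to a stopping time}
Following \cite{FI}, we compare two measures on $\Omega\times\R^d$: the law $\mu_1$ of $(\omega,Y(\omega))$, and $\mu_0=\PP\otimes\mathrm{law}(Y)$. Let $\F_t^0$ be the uncompleted filtration of $B$, and put
$$\mathcal K_t^0=\F^0_t\otimes\mathcal B(\R^d),\qquad\mathcal K_t=\bigcap_{u>t}\mathcal K^0_{u\wedge1}.$$
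Let $Y\in(\D^{1,2})^d$ have a density, and define
$$A_t=\Big\{\det\Big(\int_t^1D_uY^iD_uY^jdu\Big)_{i,j}>0\Big\}.$$
These events increase to $\{\det\gamma_Y>0\}$ as $t\downarrow0$. As in \cite{GP}, we apply the Bouleau--Hirsch criterion to the increments of $B$ after $t$, with the path before $t$ frozen. It shows that on $\mathcal K_t^0$ the image of $\mathbf 1_{A_t}\PP$ under $\omega\mapsto(\omega,Y)$ is absolutely continuous with respect to $\PP\otimes dy$. Since the density of $Y$ is a.s.\ positive at $Y$, we get
\begin{equation}\label{ac}
\Gamma\in\mathcal K_t^0,\ \mu_0(\Gamma)=0\quad\Longrightarrow\quad\PP\big(A_t\cap\{(\omega,Y)\in\Gamma\}\big)=0 .
\end{equation}

\begin{theorem}\label{viable}
Let $Y\in(\D^{1,2})^d$ with $\det\gamma_Y>0$ a.s. Then $\mathcal H_0=\sigma(Y)$ up to null sets. There are an $\mathbb H$-stopping time $0<\tau\le1$ and an $\mathbb H$-predictable process $\alpha$ with $\E[\int_0^\tau\alpha^2dt]<\infty$ such that $B(t\wedge\tau)-\int_0^{t\wedge\tau}\alpha\,du$ is an $\mathbb H$-martingale. Among all $\mathbb H$-predictable $\pi$ with $\E[\int_0^\tau\pi^2dt]<\infty$, the optimal portfolio and its value are
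\begin{equation}\label{opt}
\pi^*=\frac{b_0}{\sigma_0^2}+\frac{\alpha}{\sigma_0},\qquad V(\tau)=\frac12\E\Big[\int_0^\tau\Big(\frac{b_0}{\sigma_0}+\alpha\Big)^2dt\Big]<\infty .
\end{equation}
\end{theorem}
\dproof
By the Bouleau--Hirsch criterion, $Y$ has a density. Letting $t\downarrow0$ in \eqref{ac} gives $\mu_1\ll\mu_0$ on $\mathcal K_0$. If $\Gamma\in\mathcal K_0$, then each section $\Gamma_y$ has probability $0$ or $1$, by Blumenthal's law. So $\Gamma$ agrees with $\Omega\times\{y:\PP(\Gamma_y)=1\}$ up to a $\mu_0$-null set in $\mathcal K_0$, which is then also $\mu_1$-null. Since $\mu_0$ and $\mu_1$ have the same $y$-marginal, they coincide on $\mathcal K_0$.

Every $\mathcal H_t$-measurable variable is a.s.\ of the form $F(\omega,Y(\omega))$ with $F$ measurable for $\mathcal K_t$: take the upper limit of $\mathcal K^0_{t+1/n}$-measurable representatives. The previous paragraph therefore gives $\mathcal H_0=\sigma(Y)$. It also follows that we may regard simple portfolios as $\{\mathcal K_t\}$-predictable processes on $\Omega\times\R^d$.

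Put $\mu=(\mu_0+\mu_1)/2$ and augment $\{\mathcal K_t\}$ by the $\mu$-null sets. Let $z$ be the right-continuous density process of $\mu_1$ with respect to $\mu$. That of $\mu_0$ is $2-z$. Since $z(0)=1$, the stopping time
$$\tau=\inf\{t:z(t)>3/2\}\wedge1$$
is a.s.\ positive. Evaluated at $(\omega,Y(\omega))$, it is an $\mathbb H$-stopping time.

Let $\pi$ be simple. Under $\mu_0$, the process $X(t)=\exp(\int_0^t\pi\,dB-\frac12\int_0^t\pi^2du)$ is a continuous martingale. Let $\tau_x$ be the first time that it reaches the level $x>1$. On $\{\tau_x<\tau\}$ we have $z(\tau_x)\le3(2-z(\tau_x))$. Hence
$$\mu_1(X(\tau)>x)\le\mu_1(\tau_x<\tau)\le3\mu_0(\tau_x<\tau)\le3/x .$$
Integrating this bound, and returning to $(\Omega,\PP)$, we get
$$\E\Big[\int_0^\tau\pi\,dB-\frac12\int_0^\tau\pi^2dt\Big]\le1+\ln3 .$$
We finish with the Hilbert space argument of \cite{AI} and \cite{LZ}. Replacing $\pi$ by $c\pi$ and optimizing over $c\in\R$ gives
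$$\Big(\E\Big[\int_0^\tau\pi\,dB\Big]\Big)^2\le2(1+\ln3)\,\E\Big[\int_0^\tau\pi^2dt\Big].$$
By the Riesz theorem there is a predictable $\alpha$, square integrable up to $\tau$, with $\E[\int_0^\tau\pi\,dB]=\E[\int_0^\tau\pi\alpha\,dt]$ for all simple $\pi$. This is the martingale property. The functional in \eqref{V} now equals $\E[\int_0^\tau\{(b_0+\sigma_0\alpha)\pi-\frac12\sigma_0^2\pi^2\}dt]$, and \eqref{opt} follows because simple portfolios are dense.
\fproof

Theorems \ref{conv} and \ref{viable} prove part (ii) of Theorem \ref{main} and the necessity in part (i).

The last assertion of part (iii) also follows from \eqref{ac}. Let $d=1$, $s\ge1$ and $Y\in\mathcal Y(s,r,p)$. Since $Y$ is not constant, $\PP(A_t)>0$ for some $t\in(0,1)$. If $Y$ revealed the path a.s., we would have $B(t)=F(\omega,Y)$ a.s.\ for some $\mathcal K^0_{t/2}$-measurable $F$. But $\{(\omega,y):\omega(t)=F(\omega,y)\}$ is a $\mu_0$-null set in $\mathcal K^0_t$. This contradicts \eqref{ac}.

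\section{Necessity of the condition}
Our signals contain a sum $W+Z$ of two independent terms. The digits of $Z$ describe the path. The \emph{mask} $W$ makes the Donsker delta functional regular. Its fine digits are determined very early, so at any positive time the insider can subtract them and read $Z$.

Series of flat digit functions are familiar from Kupka's counterexample to Sard's theorem in infinite dimensions \cite{K}. It is also classical that a trivial germ $\sigma$-algebra can become non-trivial after an enlargement, see \cite{We} and \cite{JY}. The task here is to combine these two effects with the optimal orders of regularity.

\subsection{The construction}
\emph{Coordinates.} Fix orthonormal $\beta_1,\dots,\beta_d\in H$. To each triple $(i,k,j)$ with $1\le i\le d$, $k\ge1$ and $1\le j\le k^2$, assign infinitely many of the intervals $(2^{-n-1},2^{-n}]$ contained in $[0,1/k]$, using no interval twice. Choose a unit vector $e_{ikj}\in H$ which is supported by these intervals, is non-zero on each of them, and is orthogonal to $\beta_1,\dots,\beta_d$. Let $H_0$ be the orthogonal complement of all the $e_{ikj}$. Then
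\begin{equation}\label{dense}
H_0+L^2[0,t]\ \text{ is dense in }H\text{ for every }t>0 .
\end{equation}
Indeed, a vector orthogonal to $H_0$ is a series in the $e_{ikj}$. These have disjoint supports which accumulate at $0$, so the series vanishes on $[0,t]$ only if all its coefficients are zero.

Extend $\beta_1,\dots,\beta_d$ to an orthonormal basis $(\beta_i)_{i\ge1}$ of $H_0$. The variables $\eta_i=B(\beta_i)$ and $\xi_{ikj}=B(e_{ikj})$ are independent and standard normal.\\

\emph{Digit functions.} Let $\chi:\R\to[0,1]$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We use two choices.
\begin{itemize}
\item In the \emph{smooth case}, $\chi\in C^\infty$.
\item In the \emph{Cantor case}, $\chi$ is the Cantor function of the symmetric Cantor set whose $2^n$ intervals of generation $n$ have length $\ell_n=2^{-n}/(n+1)$. This set is Lebesgue null, so $\chi(x)$ is a dyadic rational for a.e.\ $x$. An interval of length $h\in(\ell_{n+1},\ell_n]$ meets at most two intervals of generation $n$, so $\chi$ increases over it by at most $2^{1-n}\le Ch\ln(e/h)$. Thus $\chi$ is H\"older continuous of every order less than $1$.
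\end{itemize}
Fix $\varepsilon\in(0,1)$ and put $\varepsilon_k=\varepsilon/(10k^4)$. Let $w_k$ be the $1$-periodic function with
$$w_k(x)=\chi(x/\varepsilon_k)-\chi\big((x-\tfrac12)/\varepsilon_k\big),\qquad0\le x\le1 .$$
It equals $1$ on $[\varepsilon_k,\frac12]$ and $0$ on $[\frac12+\varepsilon_k,1]$.\\

\emph{The series.} Let $1\le\lambda_1\le\lambda_2\le\dots$ tend to infinity. Let $(i_n,c_n)_{n\ge1}$ be a sequence in which every pair $(i,c)$, with $i\ge1$ an integer and $c$ rational, occurs infinitely often. Define the bounded random variables
\begin{equation}\label{WZ}
W^i=\sum_{k\ge1}2^{-k}\sum_{j\le k^2}w_k(\lambda_k\xi_{ikj}),\qquad Z=\sum_{n\ge1}4^{-n}\chi\Big(\frac{\eta_{i_n}-c_n}{\varepsilon_n}\Big),
\end{equation}
and write $W=W^1$. Given $\omega$, the variables $W^1_\theta,\dots,W^d_\theta$ and the sequence $((\eta_i)_\theta)_{i\ge1}$ are independent.

We shall use the following fact twice. If a normal variable has standard deviation $\varsigma$, then the density of its fractional part differs from $1$ by at most the total variation of the normal density, and hence by at most $1/\varsigma$.

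\subsection{Reading the path}
\begin{lemma}\label{read}
There is an event $G$, with $\PP(G)\ge1-\varepsilon$ in the smooth case and $\PP(G)=1$ in the Cantor case, such that the following holds. If $u,v\ge0$ are integers and $R$ is a random variable which is a.s.\ a dyadic rational, then
$$Y=2^{-u}W+2^{-v}Z+R$$
reveals the path on $G$.
\end{lemma}
\dproof
Let $G$ be the event that all the values of $w_k$ and $\chi$ occurring in $W$ and $Z$ are dyadic rationals, and that $\eta_{i_n}-c_n\in(0,\varepsilon_n)$ for only finitely many $n$. In the Cantor case $\PP(G)=1$, by the Borel--Cantelli lemma. In the smooth case, $G$ occurs if none of the arguments falls in a transition interval. The fractional part of $\lambda_k\xi_{1kj}$ has density at most $2$, so
$$1-\PP(G)\le\sum_k4k^2\varepsilon_k+\sum_n\varepsilon_n<\varepsilon .$$

Fix $t>0$. The part $W^{\rm tail}$ of the series $W$ with $k\ge1/t$ is $\F_t$-measurable, and the remaining part is a finite sum. Put $x=2^v(Y-2^{-u}W^{\rm tail})$ and $\zeta_n=\mathbf 1_{\{\eta_{i_n}>c_n\}}$. Then $x$ is $\F_t\vee\sigma(Y)$-measurable, and a.s.\ on $G$
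$$x=\sum_{n\ge1}4^{-n}\zeta_n+\text{a dyadic rational}.$$
For all large $n$, the number $4^nx$ is therefore the sum of an even integer, $\zeta_n$, and a number in $[0,1/3]$. Thus $\zeta_n=\lfloor4^nx\rfloor\bmod2$ for all large $n$.

Let $n\to\infty$ along the indices with $(i_n,c_n)=(i,c)$. This recovers $\mathbf 1_{\{\eta_i>c\}}$ from $x$, for every $i$ and every rational $c$. Hence on $G$ the sequence $(\eta_i)$ is a Borel function of $x$. By \eqref{dense}, the path $B$ is a.s.\ a Borel function of $(\eta_i)$ and $B|_{[0,t]}$.
\fproof

\subsection{Regularity of the series}
\begin{lemma}\label{mask}
For $0<\theta\le\pi/2$, let $K(\theta)$ be the least $k$ with $\lambda_k\sin\theta\ge2$. In both cases, the conditional law of $W^i_\theta$ given $\omega$ has a smooth density $f_\theta(\omega,\cdot)$, and
\begin{equation}\label{dens}
|\partial_y^nf_\theta(\omega,y)|\le C_n2^{(n+1)K(\theta)},\qquad n\ge0,
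\end{equation}
where $C_n$ depends only on $n$.
\end{lemma}
\dproof
Given $\omega$, the variables $\lambda_k(\xi_{ikj})_\theta$ are independent and normal, with standard deviation $\lambda_k\sin\theta$. Let $k\ge K(\theta)$. Then their fractional parts have density at least $1/2$. So each of the $k^2$ digits of level $k$ takes each of the values $0$ and $1$ with conditional probability at least $1/8$. At a point $h$ with $1\le|h|<2$, the conditional characteristic function of such a digit has modulus at most
$$\tfrac34+\tfrac14|\cos(h/2)|\le\varrho:=\tfrac34+\tfrac14\cos\tfrac12<1 .$$
Using level $k$ alone, we see that the conditional characteristic function $\varphi$ of $W^i_\theta$ satisfies $|\varphi(x)|\le\varrho^{k^2}$ for $2^k\le|x|<2^{k+1}$. For $|x|<2^{K(\theta)}$ we use $|\varphi|\le1$. This gives $\int|x|^n|\varphi(x)|dx\le C_n2^{(n+1)K(\theta)}$, and \eqref{dens} follows by Fourier inversion.
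\fproof

By conditional independence, the conditional density of $(W+Z)_\theta$ is $\E'[f_\theta(\omega,y-Z_\theta)]$. It also satisfies \eqref{dens}.

\begin{lemma}\label{reg}
Let $a>s$ and $\lambda_k=2^{k/a}$. Then $W^i$ and $W+Z$ satisfy $(D_a)$. Moreover, $W^i$ and $Z$ belong to $\D^{s,2}$ in the smooth case, and also in the Cantor case if $s<1$.
\end{lemma}
\dproof
We have $2^{K(\theta)}\le2(2/\sin\theta)^a\le C\theta^{-a}$, so \eqref{dens} gives $(D_a)$. By Lemma \ref{norm},
$$\|W^i\|_{s,2}\le C\sum_kk^22^{-k}(2^{k/a}/\varepsilon_k)^s,\qquad\|Z\|_{s,2}\le C\sum_n4^{-n}\varepsilon_n^{-s}.$$
Both sums are finite, the first because $s<a$.
\fproof

\subsection{End of the proof of Theorem \ref{main}}
\emph{Part (iv).} Take the Cantor case, with $\lambda_k=2^{k/a}$ and $s<a<\kappa/d$. Put
$$Y=(W+Z,W^2,\dots,W^d).$$
By Lemma \ref{reg} and conditional independence, $Y$ lies in $(\D^{s,2})^d$ and satisfies $(D_{ad})$. By Lemma \ref{exist}, $Y\in\mathcal Y(s,r,p)$. By Lemma \ref{read}, its first component reveals the path a.s.\\

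\emph{Part (iii).} Take the smooth case, with $\lambda_k=2^{k/a}$ and $s<a<\kappa-d+1$. Put
$$Y=(\eta_1,\dots,\eta_{d-1},W+Z)\in(\D^{s,2})^d .$$
Write $y=(\bar y,y_d)$. Let $n_\theta(\omega,\bar y)\le C\theta^{-(d-1)}$ be the Gaussian conditional density of the first $d-1$ components of $Y_\theta$, with $n_\theta=1$ if $d=1$. Let $Z_\theta^{\bar y}$ be the series $Z_\theta$ with $(\eta_i)_\theta$ replaced by $y_i$ for $i<d$. It is continuous in $\bar y$, by uniform convergence. The conditional density of $Y_\theta$ is
$$n_\theta(\omega,\bar y)\,\E'\big[f_\theta(\omega,y_d-Z^{\bar y}_\theta)\big].$$
It is continuous in $y$ and at most $C\theta^{-(a+d-1)}$. Hence $Y\in\mathcal Y(s,r,p)$, by Lemma \ref{exist}. By Lemma \ref{read}, $Y$ reveals the path on an event of probability at least $1-\varepsilon$.\\

\emph{Part (i).} It remains to prove sufficiency. For $s<1$ it follows from (iv). For $s\ge1$ and $\kappa>d$ we take $Y=(\eta_1,\dots,\eta_d)$, which satisfies $(D_d)$.
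\fproof

\section{Applications}
In this section $d=1$, as in \cite{DO1}. By Proposition \ref{bad}, each of the revealing signals below has $V(T)=\infty$ for every $T\in(0,1]$, and $B$ is not an $\mathbb H$-semimartingale on $[0,T]$.

\subsection{The Hida space case}
If we only ask that $\delta_Y$ take values in $(\mathcal S)^*$, then infinite differentiability of both $Y$ and $\delta_Y$ is not enough.

\begin{theorem}
For every $\varepsilon\in(0,1)$ there is a bounded signal $Y$ such that:
\begin{enumerate}
\item $\|D^nY\|_{H^{\otimes n}}$ is bounded for every $n\ge1$;
\item $Y$ has a Donsker delta functional in $(\mathcal S)^*$, which is infinitely differentiable in $y$;
\item $Y$ reveals the path on an event of probability at least $1-\varepsilon$.
\end{enumerate}
\end{theorem}
\dproof
Take $Y=W+Z$ in the smooth case, with $\lambda_k=k$. Then
$$\|D^nY\|_{H^{\otimes n}}\le C_n\sum_k\big(k^22^{-k}(k/\varepsilon_k)^n+4^{-k}\varepsilon_k^{-n}\big)<\infty .$$
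Fix $\theta=\pi/4$. By \eqref{dens}, the conditional density $q_\theta(\cdot,y)$ of $Y_\theta$ is a smooth $L^2(\PP)$-valued function of $y$, and $\int g(y)q_\theta(\cdot,y)dy=Q_\theta g(Y)$. By Section \ref{sob}, $Q_\theta^{-1}$ maps $L^2(\PP)$ continuously into $(\mathcal S)^*$. So $\delta_Y(y)=Q_\theta^{-1}q_\theta(\cdot,y)$ has the properties in part 2. Part 3 is Lemma \ref{read}.
\fproof

\subsection{The square integrability assumption}
Next we show that the $L^2$ norm in \eqref{L2} cannot be replaced by a Sobolev norm of negative order, however close to zero that order is.

\begin{theorem}
There is a bounded signal $Y$ with $\F_t\vee\sigma(Y)=\F_1$ for all $t>0$, which has an infinitely differentiable Donsker delta functional in $\D^{-r,p}$ for all $r>0$ and all $1<p<\infty$. In particular,
\begin{equation}\label{weak}
\sup_{y\in\R}\int_0^1\big\|\E[D_t\delta_Y(y)|\F_t]\big\|_{-r,2}^2\,dt<\infty\quad\text{for every }r>0 .
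\end{equation}
\end{theorem}
\dproof
Take $Y=W+Z$ in the Cantor case, with $\lambda_k=2^{k^2}$. It reveals the path a.s., by Lemma \ref{read}. We now have $2^{K(\theta)}\le C_a\theta^{-a}$ for every $a>0$. By \eqref{dens}, the density $q_\theta$ and each of its $y$-derivatives are $O(\theta^{-a})$ for every $a>0$, uniformly in $(\omega,y)$. Hence Lemma \ref{exist} applies for all $r$ and $p$, and we may differentiate under the integral in \eqref{formula}.

If $F$ is in the $n$th chaos, $n\ge1$, then $\E[D_tF|\F_t]$ is in the $(n-1)$th chaos, and the Clark--Ocone formula gives $\int_0^1\|\E[D_tF|\F_t]\|_2^2dt=\|F\|_2^2$. So the integral in \eqref{weak} equals
$$\sum_{n\ge1}n^{-r}\|J_n\delta_Y(y)\|_2^2\le2^r\|\delta_Y(y)\|_{-r,2}^2 .$$
The right side is bounded in $y$, by \eqref{formula}.
\fproof

\subsection{The Gaussian case}
Let $Y_0=\int_0^1\beta\,dB$, normalized by $\|\beta\|_H=1$. If $\int_T^1\beta^2dt>0$, the optimal portfolio of \cite[Corollary 6.3]{DO1}, found in \cite{PK} for $\beta=1$, gives the finite value
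$$V(T)=\frac{b_0^2T}{2\sigma_0^2}-\frac12\ln\int_T^1\beta^2(t)dt .$$
By Lemma \ref{exist} and Theorem \ref{conv}, $Y_0$ has a Donsker delta functional in $\D^{-r,p}$ exactly when $r>1-1/p$. The next result shows that closeness to $\delta_{Y_0}$ in any of these spaces gives no control of the value.

\begin{theorem}
Let $0<s<1$, $1<p<\infty$ and $r>1-1/p$. There are signals $Y_n\in\mathcal Y(s,r,p)$, each of which reveals the path a.s., such that
$$\|Y_n-Y_0\|_\infty+\|Y_n-Y_0\|_{s,2}+\sup_{y\in\R}\|\delta_{Y_n}(y)-\delta_{Y_0}(y)\|_{-r,p}\longrightarrow0 .$$
\end{theorem}
\dproof
Take the Cantor case, with $\beta_1=\beta$ and $\lambda_k=2^k$. Thus $a=1$ and $s<a<\kappa$. Put $\phi(x)=\lfloor x\rfloor+\chi(x-\lfloor x\rfloor)$ and, for integers $u,v\ge0$,
$$Y_{u,v}=2^{-v}\phi(2^vY_0)+2^{-v}Z+2^{-u}W,\qquad Y_{u,\infty}=Y_0+2^{-u}W .$$
The first term of $Y_{u,v}$ is a.s.\ a dyadic rational, so $Y_{u,v}$ reveals the path a.s.\ by Lemma \ref{read}. The function $\phi(x)-x$ is periodic and H\"older continuous of every order less than $1$. Hence Lemmas \ref{norm} and \ref{reg} give
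$$\|Y_{u,v}-Y_0\|_\infty+\|Y_{u,v}-Y_0\|_{s,2}\le C\big(2^{-u}+2^{-v(1-s)}\big).$$

Fix $u$. The variable $Y_{u,v}-2^{-u}W$ is a function of the $\eta_i$, and it tends uniformly to $Y_0$ as $v\to\infty$. By \eqref{dens}, the conditional density of $2^{-u}W_\theta$ is at most $C2^u/\theta$, and it is Lipschitz in $y$ uniformly in $\omega$. Convolving with this density, we see that part 2 of Lemma \ref{exist} applies. So $\delta_{Y_{u,v}}\to\delta_{Y_{u,\infty}}$ in $\D^{-r,p}$, uniformly in $y$.

Now let $u\to\infty$. The conditional density of $(Y_0)_\theta$ is at most $C/\theta$ and is Lipschitz uniformly in $\omega$, while $2^{-u}W\to0$ uniformly. The same argument gives $\delta_{Y_{u,\infty}}\to\delta_{Y_0}$. It remains to take $Y_n=Y_{n,v_n}$ with $v_n$ large enough.
\fproof

\section{Appendix}
We state here the standard results used above, and prove one elementary estimate.

\subsection{Sobolev spaces and the Ornstein--Uhlenbeck semigroup}\label{sob}
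For $\lambda\in\R$, the space $\mathcal G_\lambda$ with norm $\|e^{\lambda\N}F\|_2$ is continuously embedded in $(\mathcal S)^*$, see \cite[Section 7.4]{DO1}. For $e^\lambda=\cos\theta>0$, the operator $Q_\theta^{-1}$ is an isometry of $L^2(\PP)$ into $\mathcal G_\lambda$. By hypercontractivity, each $\D^{-r,p}$ is embedded in some $\mathcal G_\lambda$.

The symmetric Markov semigroup $e^{-u\N}$ is analytic on $L^p$ for $1<p<\infty$ \cite{S}. Therefore $\|(1+\N)^{r/2}e^{-u\N}\|_{L^p\to L^p}\le Cu^{-r/2}$ for $0<u\le1$. With $u=-\ln\cos\theta$ this gives, for $F\in\D^{-r,p}$ and $0<\theta\le1$,
\begin{equation}\label{analytic}
\theta^r\|Q_\theta F\|_p\le C\|F\|_{-r,p},\qquad\lim_{\theta\downarrow0}\theta^r\|Q_\theta F\|_p=0 .
\end{equation}
The limit follows from the bound, because $L^p$ is dense in $\D^{-r,p}$.

Let $\nu_r$ be the image of the Gamma law $\Gamma(r/2)^{-1}u^{r/2-1}e^{-u}du$ under $u\mapsto\arccos e^{-u}$. It is a probability measure on $(0,\pi/2)$ whose density is $O(\theta^{r-1})$ at $0$, and
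\begin{equation}\label{sub}
(1+\N)^{-r/2}=\int_0^{\pi/2}Q_\theta\,\nu_r(d\theta).
\end{equation}

\begin{lemma}\label{norm}
Let $\xi=B(e)$ with $\|e\|_H=1$, let $|g|\le1$, and let $L\ge1$. Assume one of the following:
\begin{enumerate}
\item $g$ is smooth and $|g^{(j)}|\le C_0L^j$ for $1\le j\le\lceil s\rceil$;
\item $s<\alpha<1$ and $|g(x)-g(x')|\le C_0(L|x-x'|)^\alpha$ for all $x,x'$.
\end{enumerate}
Then $\|g(\xi)\|_{s,2}\le CL^s$, where $C$ depends only on $s$, $C_0$ and, in the second case, $\alpha$.
\end{lemma}
\dproof
Put $F=g(\xi)$. In the first case let $n=\lceil s\rceil$. Then $\|F\|_{n,2}\le CL^n$, and H\"older's inequality for the chaos series gives $\|F\|_{s,2}\le\|F\|_2^{1-s/n}\|F\|_{n,2}^{s/n}$.

In the second case $\|F_\theta-F\|_2\le C\min(1,(L\theta)^\alpha)$, because $\|\xi_\theta-\xi\|_2\le\theta$. On the other hand $\|F_\theta-F\|_2^2=2\sum_n(1-\cos^n\theta)\|J_nF\|_2^2$, and $\cos^n\theta\le e^{-1/2}$ for $n^{-1/2}\le\theta\le\pi/2$. Therefore
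$$\sum_{n\ge1}n^s\|J_nF\|_2^2\le C\int_0^{\pi/2}\theta^{-1-2s}\|F_\theta-F\|_2^2\,d\theta\le CL^{2s}.$$
\fproof

\subsection{The Malliavin derivative}\label{mall}
For integers $k\ge1$, $\D^{k,2}$ is the space of functionals with square integrable Malliavin derivatives up to order $k$. If $F\in\D^{1,2}$ vanishes on an event, then $DF=0$ a.s.\ on that event. This allows one to extend $D$ to $\D^{1,2}_{\rm loc}$. That space contains all smooth functions of finitely many elements of $\D^{1,2}$, and the chain rule holds for them. See \cite[Chapter 1]{N}.

The \emph{Bouleau--Hirsch criterion} \cite{BH} states that for $Y\in(\D^{1,2})^d$, the image under $Y$ of the restriction of $\PP$ to $\{\det\gamma_Y>0\}$ is absolutely continuous with respect to Lebesgue measure.

\subsection{Semimartingales}\label{semi}
Let $X$ be a continuous, adapted and integrable process on $[0,1]$, and let $\pi$ range over the simple predictable processes with $|\pi|\le1$. If $X$ is a semimartingale, then the integrals $\int_0^1\pi\,dX$ are bounded in probability. If their expectations are bounded, then $X$ is a quasimartingale, and hence a semimartingale. See \cite[Chapters II and III]{P}.

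\end{document}
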